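# A Tight Lower Bound for the Exact Expected Hypervolume Improvement of Correlated Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how many special function evaluations are needed to compute the expected hypervolume improvement (EHVI) exactly, for $n$ non-dominated points and a fixed number $m\ge2$ of jointly Gaussian objectives. Algorithms use exact real arithmetic and may preprocess the points for free. They may call any fixed finite library of analytic functions of finite type, a class that contains all Pfaffian and holonomic functions. If the covariance matrix is positive definite and its largest block has size $k$, then $\Omega(n^{\min\{k,\lfloor m/2\rfloor\}})$ calls are needed in the worst case. The bound is unconditional, and it is attained when the library contains $\exp$ and the multivariate normal distribution functions. For $k\ge\lfloor m/2\rfloor$ the time per evaluation is then $\Theta(n^{\lfloor m/2\rfloor})$, whereas independent objectives allow $O(n^{m/3}\operatorname{polylog}n)$ when $m\ge4$. For two independent objectives, with $\exp$ and $\log$ free, exactly $2n+2$ evaluations of the error function are necessary and sufficient.

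## Introduction

The *Expected Hypervolume Improvement* (EHVI) is a standard criterion for choosing the next design point in multicriteria Bayesian global optimization. For two independent objectives, Emmerich, Yang, Deutz, Wang and Fonseca [6] compute it in linear time from a sorted Pareto front approximation. They show that this is optimal, because every point has to be read. They also note that a linear number of transcendental function evaluations suffices, and they ask for the complexity with more objectives.

The reading argument cannot give more than a linear bound. It also does not cover the usual situation, in which one front is kept fixed for many evaluations and can be preprocessed. In this paper we instead bound the number of transcendental function evaluations from below. The bound survives arbitrary preprocessing, and its order is tight for every $m\ge2$ and every positive definite covariance matrix. It shows that the formula of [6] cannot be shortened by a single evaluation of the error function. It also shows that, for $m\ge4$, the fastest algorithms for independent objectives have no counterpart for general correlated objectives. As in [6], all statements concern exact computation with real numbers.

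The paper has the following structure. Section "Expected Hypervolume Improvement" writes the EHVI as a sum over corners. Section "Complexity of Exact Computation" reviews earlier work, fixes the model and states the results. Section "Algebraic Independence" proves the main tool, a theorem on translates of a normal distribution function. Section "Lower Bounds" applies it. An instance is worked out in section "Numerical Example". Section "Application Notes and Further Reading" discusses related criteria, and section "Summary and Outlook" lists open questions.

## Expected Hypervolume Improvement

All objectives are minimized, and inequalities between vectors hold coordinatewise. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $m$ and on the library.

| Symbol | Description |
|---|---|
| $Y,\ r$ | A *front*: $n\ge1$ mutually non-dominated points $y<r$ in $\mathbb R^m$, with reference point $r$ |
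| $\mu,\ \Sigma$ | Mean and positive definite covariance matrix of the prediction |
| $A$ | The precision matrix $\Sigma^{-1}$ |
| $\phi_\Sigma,\ \Phi_\Sigma$ | Density and distribution function of $\mathcal N(0,\Sigma)$ |
| $\phi,\ \Phi$ | Univariate standard normal density and distribution function |
| $[\,\cdot\,]$ | 1 if the enclosed condition holds, otherwise 0 |

The *graph* of a symmetric matrix joins $i\ne j$ if the entry $(i,j)$ is nonzero. Its connected components are the *blocks* of the matrix. A positive definite matrix and its inverse have the same blocks. The objectives are independent exactly if all blocks of $\Sigma$ have size one.

The non-dominated region is $N=\{z<r : \text{no } y\in Y \text{ satisfies } y\le z\}$. The EHVI is the expected volume of $\{z\in N: z\ge\xi\}$ for $\xi\sim\mathcal N(\mu,\Sigma)$. Multiplying out $[z<r]\prod_{y\in Y}\bigl(1-\prod_j(1-[z_j<y_j])\bigr)$ gives

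$$[z\in N]=\sum_{v\in V}c_v\,[z<v],\qquad c_v\ne0. \tag{1}$$

We call the points of $V$ the *corners*. The $j$th coordinate of a corner is $r_j$ or some $y_j$. The expansion is unique, since for small $\varepsilon>0$

$$c_v=\sum_{e\in\{0,1\}^m}(-1)^{m-|e|}\,[v-\varepsilon e\in N]. \tag{2}$$

Integration of (1) yields

$$\mathrm{EHVI}(\mu)=\sum_{v\in V}c_v\,G_\Sigma(v-\mu),\qquad G_\Sigma(x)=\int_{t>0}t_1\cdots t_m\,\phi_\Sigma(x-t)\,dt. \tag{3}$$

The function $G_\Sigma$ is real analytic, and $\partial_1\cdots\partial_mG_\Sigma=\Phi_\Sigma$.

*Example 1.* Take the front of [6], $Y=\{(3,1),(2,1.5),(1,2.5)\}$ with $r=(4,4)$. The three points of $Y$ have coefficient $-1$. The other corners are $(1,4)$, $(2,2.5)$, $(3,1.5)$ and $(4,1)$, with coefficient $+1$.

**Lemma 1.** *There are $O(n^{\lfloor m/2\rfloor})$ corners. A line parallel to the $m$th axis contains at most $2^{m-1}$ of them.*

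*Proof.* The dominated region below $r$ can be partitioned into $O(n^{\lfloor m/2\rfloor})$ boxes [9]; see [12, Sect. 2] for fronts with equal coordinates. The indicator of a half-open box is an alternating sum of $2^m$ functions $[z<v]$. This gives the first claim.

By (2), a point $(w,t)$ can be a corner only if one of the $2^{m-1}$ functions $t\mapsto[(w-\varepsilon e,t)\in N]$, $e\in\{0,1\}^{m-1}$, jumps at $t$. Each of them is monotone and jumps at most once. $\square$

Two Gaussian identities will be used. For a nonempty proper subset $C$ of $\{1,\dots,m\}$ with complement $\bar C$, put

$$\Gamma=(A_{CC})^{-1},\qquad Lx=\Gamma\,(Ax)_C=x_C+\Gamma A_{C\bar C}\,x_{\bar C}.$$

Let $\partial_{\bar C}=\prod_{j\in\bar C}\partial_j$, and let $\phi_{\bar C}$ be the density of $\mathcal N(0,\Sigma_{\bar C\bar C})$. Conditioning on the coordinates in $\bar C$ gives

$$\partial_{\bar C}\,\Phi_\Sigma(x)=\phi_{\bar C}(x_{\bar C})\,\Phi_\Gamma(Lx). \tag{4}$$

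Next, the operators

$$T_j=x_j+\sum_i\Sigma_{ji}\,\partial_i \tag{5}$$

satisfy $T_j\phi_\Sigma(x-t)=t_j\phi_\Sigma(x-t)$. Hence $G_\Sigma=T_1\cdots T_m\Phi_\Sigma$. By repeated use of (4), one value of $G_\Sigma$ takes $O(1)$ arithmetic operations, square roots, exponentials and normal distribution functions of dimension at most $m$.

## Complexity of Exact Computation

### State of the Art

For independent objectives, Hupkens et al. [8] gave algorithms for $m=2,3$ and a lower bound of $\Omega(n\log n)$ for unsorted fronts. This bound was reached in [6] for $m=2$ and in [19] for $m=3$. Box decompositions extend the method to all $m$ [18]. Deng et al. [3] showed that the EHVI of independent objectives is an ordinary hypervolume improvement in transformed coordinates. For $m\ge4$, Chan's algorithm [2] therefore computes it in time $O(n^{m/3}\operatorname{polylog}n)$. For correlated objectives, approximations are proposed in [13, 15].

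For the hypervolume in fixed dimension, the recent overview [4] lists $\Omega(n\log n)$ [1] as the best unconditional lower bound. The stronger bounds listed there rest on complexity hypotheses. We know of no earlier lower bound for the EHVI in fixed dimension that permits free preprocessing.

Counting irrational operations is an old idea. Shamos and Yuval [16] counted the square roots needed for the mean distance of a point set. Shannon [17] related the number of integrators of a differential analyzer to the differential equation of its output, and Lemma 5 below is in this spirit. Computation trees with transcendental gates are studied in [7].

### Model of Computation

A real analytic function on a connected open set is *of finite type* if it and all its partial derivatives generate a field of finite transcendence degree over $\mathbb R$. All Pfaffian and all holonomic functions are of finite type. Examples are $\exp$, $\log$, $\operatorname{erf}$, the Bessel functions, and the map $(x,\Sigma)\mapsto\Phi_\Sigma(x)$ in any fixed dimension [11].

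A *library* is a finite set of functions of finite type. We denote by $\kappa\ge1$ a bound on their transcendence degrees. A library is *standard* if it contains $\exp$ and the normal distribution functions of dimension at most $m$.

A *program* is a finite sequence of steps applied to the input $\mu$ and to arbitrary real constants. Each step is an arithmetic operation, the square root of a positive number, or a *call* to a library function.

An *exact algorithm* for given $Y,r,\Sigma$ is a countable family of programs, together with a rule that selects for every $\mu$ a program returning $\mathrm{EHVI}(\mu)$. Both the family and the rule may depend on $Y,r,\Sigma$ in any way. The lower bounds charge only for the calls in the selected program.

This covers real random access machines with branching, loops, rounding to integers and table lookup. Indeed, each run is determined by a finite sequence of discrete outcomes, and preprocessing only supplies constants. Treating $\Sigma$ as a further input can only make the problem harder.

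### Results

**Theorem 1.** *Let $m\ge2$, let $k$ be the size of the largest block of $\Sigma$, and let $s=\min\{k,\lfloor m/2\rfloor\}$.*

*(a) For every $n\ge s$ there is a front of at most $n$ integer points on which every exact algorithm makes at least $\lfloor n/s\rfloor^s/\kappa$ calls, for almost every $\mu$.*

*(b) With a standard library, every front of $n$ points has an exact algorithm that makes $O(n^s)$ calls and $O(n^{\lfloor m/2\rfloor})$ operations in total, after preprocessing.*

Thus, for a standard library and $k\ge\lfloor m/2\rfloor$, the worst-case time per evaluation is $\Theta(n^{\lfloor m/2\rfloor})$. For four or five objectives, one correlated pair already forces quadratic time.

For generic covariances the corner formula (3) is optimal on every individual front.

**Theorem 2.** *Fix any front. Suppose that the numbers $(\Sigma^{-1}v)_m$, $v\in V$, are distinct, which holds for almost every $\Sigma$. Then every exact algorithm makes at least $|V|/(2^{m-1}\kappa)$ calls, for almost every $\mu$. With a standard library, $O(|V|)$ operations suffice after preprocessing.*

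For independent objectives the constant can be determined as well. Let $n_j$ be the number of distinct values among $r_j$ and the $y_j$, $y\in Y$.

**Theorem 3.** *Fix any front, and let $\Sigma$ be diagonal. Use the library $\{\exp,\log,\Phi\}$ and count only the calls to $\Phi$. Then $n_1+\dots+n_m$ calls suffice, and every exact algorithm makes at least this many for almost every $\mu$. For $m=2$ the number is $2n+2$.*

Formulas (17) and (18) of [6] evaluate $\Phi$ at exactly $2n+2$ finite arguments, if values are reused.

Evaluating many candidates together does not help. If an exact algorithm receives $q$ means and returns all $q$ values, then each of the three lower bounds is multiplied by $q$, for almost every $q$-tuple of means. The proofs below cover this case.

## Algebraic Independence

By a *differential field* we mean a field of quotients of real analytic functions on a connected open set that contains $\mathbb R$ and is closed under partial derivatives. An element with zero gradient is a real constant.

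Suppose that a differential field is generated over a differential field $K$ by algebraically independent generators. Each generator $\theta$ defines a formal derivative $\partial/\partial\theta$, which vanishes on $K$ and on the other generators. We will use the following observation repeatedly.

> $(*)$ If $\theta$ occurs in the gradient of no generator, then $\partial/\partial\theta$ commutes with all partial derivatives.

The reason is that the commutator is a derivation vanishing on $K$ and on every generator.

### The Univariate Case

The first lemma is the Kolchin–Ostrowski theorem [10]. The second is a classical consequence of Liouville's theory. Proofs are included for completeness.

**Lemma 2.** *Let $f_1,\dots,f_d$ be analytic functions whose first partial derivatives lie in a differential field $K$. If they are algebraically dependent over $K$, then a nontrivial real linear combination of them lies in $K$.*

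*Proof.* After passing to a subset, we may assume that $f_1,\dots,f_{d-1}$ are independent and that $f_d$ is algebraic over $K'=K(f_1,\dots,f_{d-1})$. Let $X^h+aX^{h-1}+\cdots$ be its minimal polynomial. Differentiating the equation gives an equation of lower degree over $K'$, whose coefficients must vanish. In particular $h\nabla f_d+\nabla a=0$, so $f_d\in K'$.

By $(*)$, each $\gamma_i=\partial f_d/\partial f_i$ with $i<d$ has zero gradient and is constant. All formal derivatives of $f_d-\sum_{i<d}\gamma_if_i$ vanish, so this element lies in $K$. $\square$

A function of one variable has *Liouville form over* $K$ if it equals $g'+\sum_j\beta_jv_j'/v_j$ with $g,v_j\in K$, $v_j\neq 0$, and $\beta_j\in\mathbb R$.

**Lemma 3.** *Let $\ell_1,\dots,\ell_d$ be nonconstant affine functions of $t$ with $\ell_i\ne\pm\ell_j$ for $i\ne j$. Let $K$ be generated over $\mathbb R(t)$ by finitely many exponentials of real polynomials. If the derivative of $f=\sum_i\gamma_i\Phi(\ell_i)$ has Liouville form over $K$, then all $\gamma_i$ are zero.*

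*Proof.* Put $Q_i=(\ell_i(0)^2-\ell_i^2)/2$. These polynomials are nonzero. They are distinct, because $(\ell_i-\ell_j)(\ell_i+\ell_j)$ is not constant for $i\neq j$.

Enlarge $K$ by the $\exp(Q_i)$, and normalize all exponents to vanish at $0$. Let $b_1,\dots,b_h$ be a basis of the additive group that the exponents generate, and put $\theta_j=\exp(b_j)$. The $\theta_j$ are algebraically independent over $\mathbb R(t)$, since distinct monomials in them have different exponential growth. So $K$ embeds in the field of iterated Laurent series $\mathbb R(t)((\theta_1))\cdots((\theta_h))$, with termwise differentiation.

Every nonzero series factors as $v=\rho\,\theta^\alpha\prod_j(1+\varepsilon_j)$. Here $\rho\in\mathbb R(t)$, and $\varepsilon_j$ is a power series in $\theta_j$ without constant term, with coefficients in the preceding field. Hence $v'/v$ is a rational function plus the derivative of the series $\sum_j\log(1+\varepsilon_j)$. It follows that $f'=\rho_0+\tilde g'$ for a rational function $\rho_0$ and a series $\tilde g$.

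Comparing coefficients of $\exp(Q_i)$ gives

$$\rho_i'+Q_i'\rho_i=\gamma_i\,\ell_i'\,\phi(\ell_i(0))$$

for some $\rho_i\in\mathbb R(t)$. The right side is constant. The left side has a pole if $\rho_i$ has a complex pole, and it has positive degree if $\rho_i$ is a nonzero polynomial. So $\rho_i=0$ and $\gamma_i=0$. $\square$

Let $\mathcal E$ be the differential field on $\mathbb R^m$ generated by the coordinates and by the exponentials of all real polynomials of degree at most two. It is invariant under linear changes of coordinates.

**Lemma 4.** *Choose one function from every pair $\pm\ell$ of nonconstant affine functions on $\mathbb R^m$. The functions $\Phi(\ell)$ are algebraically independent over $\mathcal E$.*

*Proof.* Their gradients lie in $\mathcal E$. If they were dependent, Lemma 2 would give a nontrivial combination $\sum_i\gamma_i\Phi(\ell_i)\in\mathcal E$. Choose a point at which its denominator and all $\ell_i\pm\ell_j$, $i\ne j$, are nonzero. Restrict to a line through this point on which no $\ell_i$ is constant. This contradicts Lemma 3. $\square$

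### The Multivariate Case

**Theorem 4.** *Let $m\ge1$, and let $\Sigma$ be positive definite with a single block. Then the translates $\Phi_\Sigma(x+a)$, $a\in\mathbb R^m$, are algebraically independent over $\mathcal E$.*

The hypothesis is necessary. With several blocks, $\Phi_\Sigma$ is a product of functions of separate variables, and its translates satisfy quadratic relations.

*Proof.* We use the coordinates $p=Ax$. A set $C$ is called *connected* if the graph of $A_{CC}$ is connected. For nonempty $C$, with $\Gamma=(A_{CC})^{-1}$, define for $a\in\mathbb R^C$ and $i\in C$

$$P_{C,a}=\Phi_\Gamma\bigl(\Gamma(p_C+a)\bigr),\qquad \ell_{C,i,a}=\frac{\bigl(\Gamma(p_C+a)\bigr)_i}{\sqrt{\Gamma_{ii}}}.$$

Put $P_\emptyset=1$. An index $a$ with surplus coordinates is understood to be restricted. For $C=\{1,\dots,m\}$ the $P_{C,a}$ are the translates in the theorem. If $C$ is not connected, then $P_{C,a}$ is the product of the $P_{B,a}$ over the components $B$ of $C$.

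Apply (4) to $\Phi_\Gamma$, conditioning on one coordinate $i$. The chain rule gives

$$\nabla P_{C,a}=\sum_{i\in C}P_{C\setminus\{i\},\,a}\;\nabla\Phi(\ell_{C,i,a}). \tag{6}$$

This is a form of the differential system for orthant probabilities in [11].

Call an affine function of $p$ *mixed* if it depends on at least two coordinates. The function $\ell_{C,i,a}$ depends only on $p_C$, and its coefficient of $p_i$ is positive. If $C$ is connected and $|C|\ge2$, it is mixed. Otherwise $\{i\}$ would be a block of $\Gamma$, and hence of $A_{CC}$.

Let the family $\Theta_h$ consist of

- the functions $\Phi(\ell)$ with $\ell$ mixed, one for each pair $\pm\ell$, and
- the functions $P_{C,a}$ with $C$ connected, $1\le|C|\le h$ and $a\in\mathbb R^C$.

We prove by induction that $\Theta_h$ is algebraically independent over $\mathcal E$. The case $h=m$ implies the theorem. The case $h=1$ is Lemma 4, because $P_{\{i\},a}=\Phi((p_i+a)/\sqrt{A_{ii}})$.

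Let $h\ge2$, and let $\Theta_{h-1}$ be independent. By (6), $K=\mathcal E(\Theta_{h-1})$ is a differential field, and it contains the gradient of every $P_{C,a}$ with $|C|=h$. Suppose that $\Theta_h$ is dependent. Lemma 2 gives a finite sum

$$f=\sum_{C\text{ connected},\ |C|=h}\ \sum_a\gamma_{C,a}P_{C,a}\ \in K$$

with some $\gamma_{C_0,a_0}\ne0$.

Let $i_0$ be a leaf of a spanning tree of $C_0$. Then $B=C_0\setminus\{i_0\}$ is connected. Let $b$ be the restriction of $a_0$ to $B$. Since $\Phi(-\ell)=1-\Phi(\ell)$, we may take the mixed function $\ell_0=\ell_{C_0,i_0,a_0}$ as the representative of its pair. Consider the formal derivatives on $K$

$$D_1=\frac{\partial}{\partial P_{B,b}},\qquad D_2=\frac{\partial}{\partial\Phi(\ell_0)}.$$

By (6), the gradients of the generators of $K$ are polynomials over $\mathcal E$ in the $P_{C,a}$ with $|C|\le h-2$. By $(*)$, both $D_1$ and $D_2$ commute with $\nabla$. We now compute the mixed derivative of $f$ in both orders.

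By (6), $\nabla f$ does not involve $\Phi(\ell_0)$. Hence $\nabla D_2f=0$. So $D_2f$ is constant, and

$$D_1D_2f=0.$$

For $|C|=h$, each factor $P_{C\setminus\{i\},a}$ in (6) is either a generator indexed by $h-1$ coordinates or a product of generators indexed by fewer. Thus $D_1\nabla f$ collects exactly the terms with $C\setminus\{i\}=B$ and $a_B=b$. Since $\nabla D_1f=D_1\nabla f$, we obtain

$$D_1f=\text{const}+\sum_{i\notin B}\ \sum_{a_B=b}\gamma_{B\cup\{i\},\,a}\;\Phi\bigl(\ell_{B\cup\{i\},\,i,\,a}\bigr),$$

where only connected sets $B\cup\{i\}$ contribute.

The affine functions in this sum are mixed. They are also distinct up to sign. Each depends on exactly one coordinate outside $B$, which determines $i$. That coordinate has a positive coefficient, which determines the sign. The constant term then determines $a_i$. Therefore

$$D_2D_1f=\gamma_{C_0,a_0}\ne0.$$

But formal partial derivatives commute, a contradiction. $\square$

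## Lower Bounds

Put $F(x)=\mathrm{EHVI}(-x)=\sum_vc_vG_\Sigma(x+v)$. Let $\tau$ be the transcendence degree over $\mathbb R(x)$ of the differential field generated by $x$ and $F$.

**Lemma 5.** *An exact algorithm for $q$ means makes at least $q\tau/\kappa$ calls on almost every input.*

*Proof.* There are countably many programs. So it suffices to show that a program which is correct on a set of positive measure makes at least $q\tau/\kappa$ calls.

The domain of a program is open, and all its intermediate results are analytic there. By the identity theorem, it returns $F(x^{(1)}),\dots,F(x^{(q)})$ throughout some ball.

On this ball, start with the field $\mathbb R(x^{(1)},\dots,x^{(q)})$ and adjoin the result of each step in turn. For a call $g(u)$, adjoin all functions $(\partial^\alpha g)(u)$. By the chain rule, each of the resulting fields is a differential field.

Arithmetic operations and square roots do not raise the transcendence degree. A call raises it by at most $\kappa$. Indeed, any $\kappa+1$ of the $\partial^\alpha g$ satisfy a nonzero polynomial relation over $\mathbb R$, and this relation persists when $u$ is substituted.

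The last field contains all derivatives of every $F(x^{(i)})$. Independent families in disjoint sets of variables are jointly independent. So its transcendence degree over the first field is at least $q\tau$. $\square$

### Isolating the Corners

Fix a nonempty proper subset $C$, with $\Gamma$ and $L$ as in (4). Let $\delta_a$ denote the unit mass at $a$. For $w\in\mathbb R^{\bar C}$ put

$$R_w(x)=\sum_{v\in V,\ v_{\bar C}=w}c_v\,\Phi_\Gamma(Lx+Lv),\qquad \nu_w=\sum_{v\in V,\ v_{\bar C}=w}c_v\,\delta_{Lv}.$$

**Lemma 6.** *Each function $\phi_{\bar C}(x_{\bar C}+w)R_w(x)$ lies in the differential field generated by $x$ and $F$. If $C$ is connected in the graph of $A$, then $\tau\ge\dim\operatorname{span}\{\nu_w\}$.*

*Proof.* By (3) and (4),

$$\partial_{\bar C}\,\partial_1\cdots\partial_mF=\sum_w\phi_{\bar C}(x_{\bar C}+w)\,R_w(x). \tag{7}$$

Let $j\in\bar C$. The map $L$ annihilates the $j$th column of $\Sigma$, because $A\Sigma$ is the identity and $j\notin C$. So the derivative part of the operator $T_j$ from (5) annihilates $R_w$. Moreover,

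$$T_j\,\phi_{\bar C}(x_{\bar C}+w)=-w_j\,\phi_{\bar C}(x_{\bar C}+w).$$

Hence $T_j$ multiplies the term of (7) with index $w$ by $-w_j$. By Lagrange interpolation, a polynomial in the $T_j$ isolates any one term. This proves the first claim.

Now let $C$ be connected, so that $\Gamma$ has a single block. Let $\nu_{w_1},\dots,\nu_{w_d}$ be linearly independent. Use the coordinates $x_{\bar C}$ and $u=Lx$. The $R_{w_i}$ are linearly independent linear forms in the translates of $\Phi_\Gamma(u)$. By Theorem 4 they are algebraically independent over $\mathbb R(u)$.

Suppose that the functions $\phi_{\bar C}(x_{\bar C}+w_i)R_{w_i}$ satisfied a nonzero polynomial relation with coefficients in $\mathbb R[x_{\bar C},u]$. Fix a value of $x_{\bar C}$ for which the polynomial stays nonzero. The densities become positive constants, and we obtain a relation among the $R_{w_i}$ over $\mathbb R(u)$. This is impossible, so $\tau\ge d$. $\square$

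### Correlated Objectives

*Proof of Theorem 1.* (a) The graph of $A$ has a component of size $k\ge s$, so it contains a connected set $C$ of size $s$. Since $2s\le m$, we can assign distinct partners $j'\in\bar C$ to the indices $j\in C$. Define the $s\times s$ matrix $M$ by $M_{ij}=(\Gamma A_{C\bar C})_{ij'}$. The polynomial $\det(I-\eta M)$ in $\eta$ is nonzero and has degree at most $s$. Choose $\eta\in\{1,\dots,s+1\}$ for which it does not vanish.

The front is a product of staircases, a known extremal configuration (see [12, Sect. 3.2]). Here each staircase pairs a coordinate in $C$ with one outside. Let $\bar n=\lfloor n/s\rfloor$. For every $j\in C$ and $1\le i\le\bar n$, the front contains the point with

$$y_j=i,\qquad y_{j'}=\eta(\bar n+1-i),\qquad\text{all other coordinates }0.$$

These $s\bar n\le n$ points are mutually non-dominated. Put $r_j=\bar n+1$ and $r_{j'}=\eta(\bar n+1)$ for $j\in C$, and set all other coordinates of $r$ to 1.

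For $a\in\{0,\dots,\bar n\}^C$, define $w(a)\in\mathbb R^{\bar C}$ by $w(a)_{j'}=\eta(\bar n+1-a_j)$, with all other coordinates 1. A point $z<r$ with a negative coordinate lies in $N$. A point $0\le z<r$ with $\lfloor z_C\rfloor=a$ lies in $N$ exactly if $z_{\bar C}<w(a)$. Hence

$$[z\in N]=[z<r]-[0\le z<r]+\sum_a\,[a\le z_C<a+\mathbf 1]\,[0\le z_{\bar C}<w(a)].$$

Expand each box as an alternating sum over its vertices. The vectors $w(a)$ are positive and distinct, and $w(0)=r_{\bar C}$. So for $a\ne0$, vertices with $v_{\bar C}=w(a)$ come only from the box with index $a$. This gives

$$\nu_{w(a)}=\sum_{e\in\{0,1\}^C}(-1)^{s-|e|}\,\delta_{\,e+(I-\eta M)a+u_0},\qquad u_0=\Gamma A_{C\bar C}\,w(0).$$

Since $I-\eta M$ is invertible, these are distinct translates of one nonzero, finitely supported measure. Their lexicographically largest support points are distinct, so they are linearly independent. Lemma 6 yields

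$$\tau\ge(\bar n+1)^s-1\ge\bar n^{\,s}, \tag{8}$$

and Lemma 5 completes the proof of (a).

(b) Precompute $V$ and the $c_v$. In (3), $G_\Sigma(v-\mu)$ is the product of the factors $G_{\Sigma_{BB}}(v_B-\mu_B)$ over the blocks $B$. For each block there are at most $\min\{(n+1)^k,|V|\}$ distinct factors, and each takes $O(1)$ calls. The sum takes $O(|V|)$ further operations. Now apply Lemma 1. $\square$

*Proof of Theorem 2.* For $v\ne\tilde v$, the equation $(\Sigma^{-1}(v-\tilde v))_m=0$ defines a proper algebraic subset of the positive definite matrices. So the hypothesis holds for almost every $\Sigma$.

Take $C=\{m\}$. Then $Lv=(Av)_m/A_{mm}$ is injective on $V$. Hence the $\nu_w$ have disjoint supports, and $\nu_w\ne0$ whenever $w=v_{\bar C}$ for some corner $v$. By Lemma 1 there are at least $|V|/2^{m-1}$ such $w$. Lemmas 6 and 5 give the lower bound, and (3) gives the upper bound. $\square$

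### Details of the Exact Count

We use Liouville's theorem in the following form [14]. An *elementary extension* of a differential field $K$ in one variable arises by finitely many adjunctions of algebraic elements, exponentials and logarithms. If $f'\in K$ and $f$ lies in an elementary extension of $K$ with the same constants, then $f'$ has Liouville form over $K$.

*Proof of Theorem 3.* Let $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_m^2)$. Put $\ell_{j,h}=(x_j+h)/\sigma_j$, where $h$ runs through the $n_j$ values in coordinate $j$. We have

$$G_\Sigma(x+v)=\prod_j\sigma_j\bigl(\ell_{j,v_j}\Phi(\ell_{j,v_j})+\phi(\ell_{j,v_j})\bigr),$$

so one call for each $\ell_{j,h}$ suffices.

For the lower bound, take a program for $q$ means that is correct on a ball, as in Lemma 5. Let $\ell_1,\dots,\ell_d$ be the functions $\ell_{j,h}(x^{(i)})$, where $d=q(n_1+\dots+n_m)$. They are distinct up to sign.

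Start with the field generated by the inputs and the $\phi(\ell_i)$, and adjoin the results of the program one at a time. Before each $\Phi(u)$, adjoin $\exp(-u^2/2)$. This gives a tower of differential fields.

*Step 1: the last field contains every $\Phi(\ell_i)$.* Take $C=\{j\}$. The density $\phi_{\bar C}(x_{\bar C}+w)$ lies in the first field whenever $w$ comes from a corner. So by Lemma 6 the last field contains every $R_w$.

For $h=y_j$, choose $z_{\bar C}=y_{\bar C}$. For $h=r_j$, choose $z_{\bar C}$ strictly below all points of the front. In both cases the section of $N$ at $z_{\bar C}$ is the half-line $z_j<h$; in the first case this follows from mutual non-dominance. Thus (1) gives

$$[z_j<h]=\sum_{w>z_{\bar C}}\ \sum_{v_{\bar C}=w}c_v\,[z_j<v_j].$$

Comparing coefficients shows that $\Phi(\ell_{j,h})=\sum_{w>z_{\bar C}}R_w$. The same argument applies to each of the $q$ inputs.

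*Step 2: restriction to a line.* Each $\Phi(\ell_i)$ is now a rational expression in the finitely many generators. Restrict everything to a line segment in the ball on which the denominators do not vanish and the $\ell_i$ are nonconstant and distinct up to sign. We obtain a tower $K_0\subseteq K_1\subseteq\cdots$ in one variable $t$, with $K_0=\mathbb R(t,\phi(\ell_1),\dots,\phi(\ell_d))$. Each step is elementary, except that a call to $\Phi$ adjoins an element $\theta$ whose derivative lies in the preceding field.

Let $W_l$ be the space of all $\gamma\in\mathbb R^d$ for which the derivative of $f_\gamma=\sum_i\gamma_i\Phi(\ell_i)$ has Liouville form over $K_l$. Lemma 3 gives $W_0=\{0\}$. By Step 1 the last space is $\mathbb R^d$.

*Step 3: an elementary step does not change $W_l$.* If $\gamma\in W_l$, then on a subinterval $f_\gamma$ lies in an extension of $K_l$ by logarithms. This is an elementary extension of $K_{l-1}$ with constants $\mathbb R$, and $f_\gamma'\in K_0$. Liouville's theorem gives $\gamma\in W_{l-1}$.

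*Step 4: a call to $\Phi$ raises the dimension by at most one.* Let $K_l=K_{l-1}(\theta)$. By Step 3 we may assume that $\theta$ is transcendental over $K_{l-1}$. For $\gamma\in W_l$, factor the $v_j$ in the Liouville form to obtain

$$f_\gamma'=g'+\sum_j\beta_j\frac{\pi_j'}{\pi_j}+\omega.$$

Here $g\in K_l$, the $\pi_j\in K_{l-1}[\theta]$ are distinct monic irreducible polynomials, and $\omega$ has Liouville form over $K_{l-1}$.

Apply $D=\partial/\partial\theta$, which commutes with differentiation by $(*)$. We find that

$$Dg+\sum_j\beta_j\frac{D\pi_j}{\pi_j}$$

has derivative zero, so it is a real constant $c$. As a rational function of $\theta$, $Dg$ has no nonzero residues. Hence all $\beta_j$ vanish, and $g-c\theta\in K_{l-1}$. So $(f_\gamma-c\theta)'$ has Liouville form over $K_{l-1}$.

Any two elements of $W_l$ therefore have a nontrivial linear combination in $W_{l-1}$. This proves Step 4, and it follows that there are at least $d$ calls to $\Phi$. $\square$

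## Numerical Example

Let $m=4$, with unit variances and correlation $\rho\in(-1,1)$ between the first two objectives. All other correlations are zero. Consider the 1000 points

$$(i,\,0,\,501-i,\,0)\quad\text{and}\quad(0,\,i,\,0,\,501-i),\qquad i=1,\dots,500,$$

with $r=(501,501,501,501)$.

For $\rho=0$, each coordinate takes 502 values. Theorem 3 shows that 2008 calls to $\Phi$ are necessary and sufficient.

For $\rho\ne0$, this is the front of Theorem 1 with $C=\{1,2\}$ and $\eta=1$. By (8), at least $251\,000/\kappa$ calls are needed for almost every mean. This holds for every nonzero $\rho$, even if the four-dimensional normal distribution function counts as one call.

## Application Notes and Further Reading

The bounds depend on the Gaussian distribution and do not follow from the size of the front. Suppose that two independent predictions have translates of fixed piecewise polynomial densities with finitely many pieces. Then each factor in the analogue of (3) is piecewise polynomial. The corners, sorted along the staircase, split into $O(1)$ runs on which both factors are polynomials. Binary search and precomputed prefix sums of $c_vv_1^av_2^b$ then give the exact value in time $O(\log n)$.

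The lower bounds also hold for the probability of improvement $\Pr(\xi\in N)$. This function is $\partial_1\cdots\partial_mF$, and Lemma 6 uses $F$ only through this derivative.

Correlation can also arise from preferences. In the cone-based hypervolume [5], dominance is defined by a cone $\{z:Uz\ge0\}$ with an invertible matrix $U$. The expected improvement is then, up to a constant factor, the ordinary EHVI of the transformed front with covariance $U\Sigma U^\top$. Theorem 1 applies to this matrix, which can have a single block even when the objectives are independent.

## Summary and Outlook

For a standard library, the worst-case number of special function evaluations for the exact EHVI is $\Theta(n^{\min\{k,\lfloor m/2\rfloor\}})$, where $k$ is the size of the largest block of the covariance matrix. For $k\ge\lfloor m/2\rfloor$ this also determines the time per evaluation after preprocessing. For two independent objectives, the $2n+2$ error function evaluations of [6] are the minimum when the other available transcendental functions are $\exp$ and $\log$.

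For $k<\lfloor m/2\rfloor$, which includes four or more independent objectives, the number of calls is determined here, but the total number of arithmetic operations is not. The lower bounds also say nothing about computing the EHVI to a prescribed finite accuracy. It would be interesting to know at which accuracy they begin to apply.
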